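\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eop}{\hfill $\Box$ \medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pis}{\mathcal{P}^{is}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{\bf Grenander estimator is minimax in Hellinger loss, up to logarithms, over every finite directed acyclic graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation, from $n$ observations, of a distribution which is isotonic over an arbitrary directed acyclic graph with $N<\infty$ vertices. We determine the minimax risks in $\ell_1$ loss and in squared Hellinger loss up to logarithmic factors. Both are obtained by adding up two-point moduli of continuity over the vertices. First, in $\ell_1$ loss our bounds differ by a factor of order $\log N$, which cannot be reduced, and the upper bound is attained by a linear estimator. Second, in squared Hellinger loss the maximal risk of Grenander estimator is within a factor $O(\log^3(nN))$ of the minimax risk on every such graph, and an oracle inequality holds for non-isotonic distributions. On some graphs a factor of order $\log N$ is really lost. Third, we construct a global confidence band with finite sample coverage $1-\alpha$ for all isotonic distributions. For $\alpha\le 1/4$ its maximal expected total length is optimal up to a factor $O(\log(N/\alpha))$. The constants in these factors do not depend on the graph.
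\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is order constrained estimation of a probability mass function (p.m.f.). For a decreasing p.m.f.\ on the integers the maximum likelihood estimator (MLE), called Grenander estimator, was analysed in \cite{JW}. It was stacked with the empirical estimator in \cite{Pa}, and \cite{Pb} treats stacking on a support ordered by an arbitrary directed acyclic graph. The resulting Grenander--Stone estimator is consistent, converges at rate $\sqrt n$ for each fixed distribution, and comes with an asymptotic confidence band.

The empirical estimator has the same guarantees, and they do not involve the graph. Therefore, they leave two basic questions open. How much does a given graph help in estimation? Does Grenander estimator extract all of this help?

Answers are known for particular graphs. For a total order the minimax risk and the risk of the MLE were studied in \cite{B87,B89}, and the discrete minimax problem was solved in \cite{DR}. For block decreasing densities in a fixed dimension the minimax rate in $L_1$ was found in \cite{BD}, and the MLE was considered in \cite{Po} and \cite{GW}. The Boolean cube was treated in \cite{RV}. In isotonic regression, least squares is minimax up to logarithms on multidimensional cubes, cf.\ \cite{HWCS} and \cite{Han}, and risk bounds on general graphs were given in \cite{HWCS} and \cite{DZ}. We are not aware of earlier matching upper and lower bounds for distributions over all finite graphs.

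There are reasons to doubt that one estimator can be nearly optimal on all graphs. Entropy characterisations of minimax rates, as in \cite{YB}, do not concern the MLE, which can be polynomially suboptimal over large classes \citep{BM}. For the related cone of flows on a tree, least squares does miss the minimax rate by a polynomial factor, cf.\ \cite{CL} and \cite{Wa}. We show that in Hellinger loss this never happens to Grenander estimator.

\subsection{Notation}

Let $G$ be a directed acyclic graph on a set $\cS$ with $2\le N<\infty$ elements. We write $x\preceq y$ if $x=y$ or there is a directed path from $x$ to $y$, and we put $\up x=\{y:y\succeq x\}$, $\dn x=\{y:y\preceq x\}$ and $\up W=\bigcup_{x\in W}\up x$. A set $U$ is an upper set if $\up U=U$. A set $W$ is convex if $x\preceq y\preceq z$ and $x,z\in W$ imply $y\in W$.

A vector $f$ indexed by $\cS$ is isotonic if $f(x)\le f(y)$ whenever $x\preceq y$. Let $\cF$ be the cone of nonnegative isotonic vectors and $\Pis$ the set of probability vectors in $\cF$. For $A\subset\cS$ we write $f(A)=\sum_{x\in A}f(x)$.

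We observe $n\ge2$ i.i.d.\ variables $Z_1,\dots,Z_n$ with p.m.f.\ $p$, and $\hat p_n$ is the empirical estimator. Grenander estimator is $\hat g_n=\Pi\hat p_n$, where $\Pi$ is the least squares projection onto the isotonic vectors. It coincides with the MLE over $\Pis$ \citep{RWD}.

Throughout, $L=\log(nN)$, and $c,C$ denote positive absolute constants which may change from line to line.

\subsection{Statement of the problem}

For $a\in\{1,2\}$ and nonnegative vectors $f,g$ let
\[
d_a(f,g)=\sum_{x\in\cS}\big|f(x)^{1/a}-g(x)^{1/a}\big|^a .
\]
Thus, $d_1$ is the $\ell_1$ loss, $d_2$ is the squared Hellinger loss, and $d_2\le d_1$. We are interested in the minimax risks
\[
R_a=\inf_{\tilde p}\ \sup_{p\in\Pis}\E_p\,d_a(\tilde p,p),
\]
where the infimum is over all, possibly randomised, estimators with values in the probability simplex.

For $f\in\cF$ let $l_f(x)$ and $u_f(x)$ be the smallest and the largest value of $g(x)$ among $g\in\cF$ with $d_2(f,g)\le1/n$. The cheapest way to raise $f(x)$ to $t$ is to replace $f$ by $\max(f,t)$ on $\up x$, and the cheapest way to lower it is to replace $f$ by $\min(f,t)$ on $\dn x$. Hence,
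\begin{equation}\label{lu}
\begin{aligned}
u_f(x)&=\max\Big\{t\ge0:\ \sum_{y\succeq x}\big(\sqrt t-\sqrt{f(y)}\big)_+^2\le 1/n\Big\},\\
l_f(x)&=\min\Big\{t\ge0:\ \sum_{y\preceq x}\big(\sqrt{f(y)}-\sqrt t\big)_+^2\le 1/n\Big\}.
\end{aligned}
\end{equation}
Both vectors are isotonic. They are local versions of the modulus of continuity of \cite{DL}, cf.\ \cite{CLX}, and they measure the difficulty of estimation at one vertex. Let us define
\[
w_a=\sup_{p\in\Pis}d_a(u_p,l_p),\qquad \rho_a=\min(1,w_a).
\]
The question is whether $\rho_a$, which is built from $N$ separate one-dimensional problems, describes the global problem. Neither direction is immediate. The perturbations attached to different vertices overlap, and the best way to estimate $p(x)$ depends on the unknown $p$.

\subsection{Contribution of the paper}

We prove that for every finite directed acyclic graph
\[
\frac{c\rho_1}{\log N}\le R_1\le4\rho_1,\qquad
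\frac{c\rho_2}{\log N}\le R_2\le\sup_{p\in\Pis}\E_p\,d_2(\hat g_n,p)\le CL^2\rho_2 .
\]
The last bound extends to an oracle inequality for non-isotonic $p$. Also, $w_1$ gives the optimal total length of a global confidence band over $\Pis$, up to one logarithm. An example shows that $\log N$ cannot be removed from the lower bounds or from the comparison of $\hat g_n$ with $R_2$.

The proofs adapt several known ideas. The prior in the lower bound is related to the random monotone sets of \cite{Ta}, with the density of the random set chosen on a dyadic scale as in \cite{Bo}. The saddle point construction of affine procedures follows \cite{Do} and \cite{JN}, who treat one functional at a time. The reduction of the MLE to its level sets goes back to \cite{Po}, and the advantage of chaining over sets is explained in \cite{Han}. We approximate level sets by searching the order, as in \cite{LS}, with a greedy count of the type used in \cite{KW}. The main new step is to show that the sets on which this search stops force $w_2$ to be large. This replaces the entropy computation which would otherwise be needed for each graph.

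\subsection{Organisation of the paper}

Section \ref{sec:minimax} contains the lower bounds and the linear estimator. Grenander estimator is studied in Section \ref{sec:gren} and confidence bands in Section \ref{sec:band}. Section \ref{sec:ex} deals with the evaluation of $\rho_a$, and Section \ref{sec:disc} lists open questions. All proofs are in the supplementary material at the end of the paper.

\section{Minimax rates over a general graph}\label{sec:minimax}

The first result says that two-point lower bounds at different vertices can be added, at the price of one logarithm. The reason is that $\cF$ is closed under pointwise maxima and minima.

\begin{theorem}\label{thm:lower}
For every finite directed acyclic graph and $a=1,2$,
\[
R_a\ge\frac{c\,\rho_a}{\log N}.
\]
\end{theorem}

Next, let $\mathcal K$ be the set of nonnegative $N\times N$ matrices $K$ with row sums at most one and with $K(x,y)=0$ unless $y\preceq x$. The estimator $K\hat p_n$ averages only over predecessors. Therefore, on $\Pis$ its bias has a known sign, and the $\ell_1$-norm of the bias is linear in $p$. Put
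\begin{equation}\label{Phi}
\Phi(K,p)=\sum_{x}\Big[p(x)-(Kp)(x)+\Big\{\frac1n\sum_yK(x,y)^2p(y)\Big\}^{1/2}\Big],
\end{equation}
and let $K_n$ minimise $\max_{p\in\Pis}\Phi(K,p)$ over $\mathcal K$. This matrix depends only on $G$ and $n$.

\begin{theorem}\label{thm:linear}
For every finite directed acyclic graph,
\[
\sup_{p\in\Pis}\E_p\|K_n\hat p_n-p\|_1\le2w_1 .
\]
Consequently, $c\rho_1/\log N\le R_1\le4\rho_1$.
\end{theorem}

\section{Rate of convergence of Grenander estimator}\label{sec:gren}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:gren}
For every finite directed acyclic graph and every p.m.f.\ $p$, isotonic or not,
\[
\E_p\,d_2(\hat g_n,p)\le C\Big\{\min_{q\in\Pis}d_2(p,q)+L^2\rho_2\Big\}.
\]
In particular,
\[
\sup_{p\in\Pis}\E_p\,d_2(\hat g_n,p)\le C\,L^2\log N\cdot R_2 .
\]
\end{theorem}

The purpose of stacking in \cite{Pb} is to keep consistency when the constraint is false. This can be done without losing the above optimality. We use a weight with values $0$ and $1$, selected by a test rather than by cross-validation.

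\begin{corollary}\label{cor:stack}
Let $\tau_n=(N+1)\log(n+1)/n$, $\hat\beta_n=1\{d_2(\hat g_n,\hat p_n)\le4\tau_n\}$ and $\hat\phi_n=\hat\beta_n\hat g_n+(1-\hat\beta_n)\hat p_n$. Then, for every p.m.f.\ $p$,
\[
\E_p\,d_2(\hat\phi_n,p)\le C\min\Big\{\tau_n,\ \min_{q\in\Pis}d_2(p,q)+L^2\rho_2\Big\}.
\]
\end{corollary}

\section{Global confidence band}\label{sec:band}

A family of random intervals $(I_x)_{x\in\cS}$ is a band of level $1-\alpha$ over $\Pis$ if
\[
\PP_p\big(p(x)\in I_x\text{ for all }x\big)\ge1-\alpha\quad\text{for all }p\in\Pis .
\]
On the real line, finite sample bands under shape constraints were constructed in \cite{HS} and \cite{Du}. The asymptotic band in \cite{Pb} uses the same margin at all vertices. Here the margins are adapted to the graph.

Let $\Lambda=\log(2N/\alpha)$. For each $x$ take a probability vector $k_x^+$ supported on $\up x$, a nonnegative vector $k_x^-$ of mass at most one supported on $\dn x$, and positive numbers $\sigma_x^\pm\ge2\max_yk_x^\pm(y)$. Let $I_x=[b_x^-,b_x^+]$, where
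\begin{equation}\label{band}
b_x^\pm=\sum_y\Big\{k_x^\pm(y)\pm\frac{k_x^\pm(y)^2}{\sigma_x^\pm}\Big\}\hat p_n(y)\pm\frac{\sigma_x^\pm\Lambda}{n}.
\end{equation}

\begin{theorem}\label{thm:band}
Consider any finite directed acyclic graph and $0<\alpha\le1/4$.
\begin{enumerate}[label=(\roman*)]
\item Every band of the form (\ref{band}) has level $1-\alpha$ over $\Pis$. Its parameters can be chosen, depending only on $G$, $n$ and $\alpha$, so that
\[
\sup_{p\in\Pis}\E_p\sum_x|I_x|\le(2\Lambda+4)\,w_1 .
\]
\item Every band of level $1-\alpha$ over $\Pis$ satisfies $\sup_{p\in\Pis}\E_p\sum_x|I_x|\ge c\,w_1$.
\end{enumerate}
\end{theorem}

If $w_1\le1$, then by Theorem \ref{thm:lower} the expected total length in (i) is at most $C\Lambda\log N\cdot R_1$. Thus, up to logarithms, simultaneous inference is then no harder than estimation.

\section{Computational aspects and examples}\label{sec:ex}

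The function $(s,t)\mapsto(\sqrt s-\sqrt t)_+^2$ is jointly convex. Hence, by (\ref{lu}), $w_1$ is the value of a convex programme in the $3N$ variables $(p,u,l)$, and this programme approximates $R_1$ within a factor $O(\log N)$. The matrix $K_n$ and the band are found from convex--concave saddle point problems with $O(N^2)$ variables. Grenander estimator needs no tuning.

The rates can also be bounded by counting. For $r>0$ let
\[
B(r)=\max_U\frac{\big|\{x\in U:\ |U\cap\dn x|\le|U|/r\}\big|}{|U|},
\]
where the maximum is over nonempty upper sets. This is the largest fraction of an upper set which lies near its lower boundary.

\begin{proposition}\label{prop:profile}
One always has $B(n)\le\rho_2\le\rho_1$. If $B(r)\le(\kappa/r)^\gamma$ for all $r>0$, where $\kappa\ge1$ and $0<\gamma\le1$, then, with $C_\gamma$ depending only on $\gamma$,
\[
\rho_1\le C_\gamma L\Big(\frac\kappa n\Big)^{\gamma/(1+2\gamma)},\qquad
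\rho_2\le C_\gamma L^2\Big\{\Big(\frac\kappa n\Big)^{\gamma}+\Big(\frac\kappa n\Big)^{2\gamma/(1+2\gamma)}\Big\}.
\]
\end{proposition}

These are the exponents familiar from cubes of dimension $1/\gamma$, cf.\ \cite{BD} and \cite{HWCS}. For example, if $\cS$ is a union of $\kappa$ chains, then each chain contains at most $|U|/r$ of the points counted in $B(r)$, so the assumption holds with $\gamma=1$.

For the graph without edges, $\rho_1$ is of order $\min\{1,(N/n)^{1/2}\}$, which is the classical order of $R_1$. So the upper bound $R_1\le4\rho_1$ is attained up to a constant. The lower bounds are attained as well.

\begin{proposition}\label{prop:log}
There are directed acyclic graphs with arbitrarily large $N$, and sample sizes $n\le N$, such that for $a=1,2$
\[
\rho_a\ge\frac12,\qquad \sup_{p\in\Pis}\E_p\,d_a(\hat g_n,p)\ge\frac13,\qquad R_a\le\frac{C}{\log N}.
\]
\end{proposition}

\section{Discussion and future directions}\label{sec:disc}

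Up to logarithms, the statistical value of a finite graph is described by the one-vertex problems (\ref{lu}), and in Hellinger loss Grenander estimator realises this value in the worst case. The comparison is between risks at a given sample size. As Proposition \ref{prop:log} shows, it does not imply that $\hat g_n$ is uniformly consistent whenever some estimator is.

Several questions remain. For $n\le N$, the largest possible ratio between the maximal Hellinger risk of $\hat g_n$ and $R_2$ has order between $\log N$ and $\log^3N$, and we do not know the right power. We make no optimality claim for $\hat g_n$ in $\ell_1$ loss, or for the cross-validated weights of \cite{Pb}. Finally, an extension to infinite graphs would need a restriction on the tails of $p$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section*{Proofs of all results}

We begin with two lemmas needed for Grenander estimator.

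\begin{lemma}[Properties of isotonic regression]\label{lem:iso}
Let $f,f'$ be nonnegative vectors.
\begin{enumerate}[label=(\roman*)]
\item $\Pi$ preserves the sum of coordinates and commutes with positive scalars, and $f\le f'$ implies $\Pi f\le\Pi f'$.
\item For every $t$ the set $\{\Pi f>t\}$ maximises $f(V)-t|V|$ over upper sets $V$.
\item $d_2(\Pi f,\Pi f')\le d_2(f,f')$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} Statement (i) is classical, as is the fact that $f(V)\le(\Pi f)(V)$ for every upper set $V$, with equality for $V=\{\Pi f>t\}$, cf.\ Chapter 1 in \cite{RWD}. This fact gives (ii). For (iii) we use the argument of \cite{CT}. By (i), for $s>0$,
\[
\sum_x\min(\Pi f,s\Pi f')(x)\ge\sum_x\big(\Pi\min(f,sf')\big)(x)=\sum_x\min(f,sf')(x).
\]
Since $4\sqrt{bb'}=\int_0^\infty\min(b,sb')s^{-3/2}ds$, it follows that $\sum\sqrt{\Pi f\,\Pi f'}\ge\sum\sqrt{ff'}$. As $\Pi$ preserves sums, this is (iii). \eop

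We call a set $W$ \emph{$\ell$-thin} if it is convex and
\[
\min\big(|W\cap\up x|,\,|W\cap\dn x|\big)\le\ell\quad\text{for all }x\in W .
\]
For a convex $W$ the set $W^+=\up W\setminus W$ is an upper set.

\begin{lemma}[Thin sets are small]\label{lem:thin}
Assume that $w_2\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item Every $\ell$-thin set satisfies $|W|\le2w_2(n\ell+4|W^+|)$.
\item Let $q\in\Pis$, $\delta,\eta\in(0,1]$ and $\theta=\max(\delta,\eta)$. Let $T(t)$ be the largest size of a $(nt\eta^2)^{-1}$-thin subset of $\{x:|\log(q(x)/t)|\le2\delta\}$. Then
\[
\int_0^\infty T(t)\,dt\le C\theta\eta^{-2}w_2 .
\]
\end{enumerate}
\end{lemma}
\textbf{Proof.} First, let $f\in\cF$ have mass $\mu>0$. If $\sqrt f+v\in\cF$, then $\sqrt{f/\mu}+v/\max(1,\sqrt\mu)\in\cF$. For $\mu\ge1$ this is a rescaling, and for $\mu<1$ we have added a positive multiple of $\sqrt f$. Therefore,
\begin{equation}\label{scale}
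d_2(u_f,l_f)\le\max(1,\mu)\,w_2 .
\end{equation}

(i) Assume that $W\ne\emptyset$ and let $\tau=1/(n\ell)$. Let $f$ equal $\tau$ on $W$, $4\tau$ on $W^+$ and $0$ elsewhere. For $x\in W$ we can add $\sqrt\tau$ to $\sqrt f$ on $W\cap\up x$, or subtract it on $W\cap\dn x$, without leaving $\cF$. One of these changes costs at most $\ell\tau=1/n$ in $d_2$. Hence $\sqrt{u_f}-\sqrt{l_f}\ge\sqrt\tau$ on $W$, and (\ref{scale}) gives $\tau|W|\le(1+\tau|W|+4\tau|W^+|)w_2$. The claim follows.

(ii) For $s\in[0,5\theta)$ and $k\in\mathbb Z$ let $t_k=e^{s+5\theta k}$, and let $W_k$ attain $T(t_k)$. The cells
\[
\{x:\ -5\theta/2\le\log(q(x)/t_k)<5\theta/2\}
\]
partition the support of $q$, and the $k$th cell contains $W_k$. On this cell let $f$ equal $t_k$ on $W_k$, $t_ke^\theta$ on $W_k^+$ and $t_ke^{-\theta}$ at the other points. Put $f=0$ where $q=0$. Then $f\in\cF$ and $f\le e^{7/2}q$.

At every point outside $W_k$ the value of $\sqrt f$ differs from $\sqrt{t_k}$ by at least $(1-e^{-\theta/2})\sqrt{t_k}\ge\eta\sqrt{t_k}/3$. So we can argue as in (i) with shifts of size $\eta\sqrt{t_k}/3$, and we obtain $\sqrt{u_f}-\sqrt{l_f}\ge\eta\sqrt{t_k}/3$ on $W_k$. By (\ref{scale}), $\sum_kt_kT(t_k)\le C\eta^{-2}w_2$. The integral of the left-hand side over $s\in[0,5\theta)$ equals $\int_0^\infty T(t)dt$. \eop

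Next, we record one pair of distributions. Let $x^*$ be a maximal vertex. Mix the uniform distribution with the point mass at $x^*$, giving the latter the weight $1/2$ or $1/2+1/(8\sqrt n)$. We obtain $p',p''\in\Pis$ with
\begin{equation}\label{pair}
d_2(p',p'')\le\frac1{16n},\qquad p''(x^*)-p'(x^*)\ge\frac1{16\sqrt n}.
\end{equation}
Whenever $d_2(p',p'')\le1/(16n)$, the total variation distance between the laws of the two samples is at most $\{n\,d_2(p',p'')\}^{1/2}\le1/4$. In particular, Le Cam's two-point bound gives $R_a\ge cn^{-a/2}$.

We also use the following case of the minimax theorem of \cite{Fan}. If a function is convex in its first argument on a convex set, and is concave and continuous in its second argument on a compact convex set, then the infimum over the first argument and the maximum over the second can be interchanged.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}

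\textbf{Reduction to Poisson counts.} Suppose that we observe independent Poisson counts with means $8nf(x)$, where $f\in\cF$ has mass $\mu\in[1/2,4]$. Given the total count $M$, the points, taken in random order, form a sample from $f/\mu\in\Pis$. By Chebyshev's inequality, $\PP(M<n)\le C/n$. If $M\ge n$, we apply an estimator $\tilde p$ with maximal risk at most $2R_a$ to the first $n$ points. Otherwise, let $\tilde p$ be uniform. Put $\hat f=M\tilde p/(8n)$. Then
\[
\E\,d_a(\hat f,f)\le2\,\E\Big|\Big(\frac M{8n}\Big)^{1/a}-\mu^{1/a}\Big|^a+2\mu\,\E\,d_a(\tilde p,f/\mu)\le Cn^{-a/2}+CR_a\le CR_a .
\]
Therefore, it is enough to prove the lower bound in this Poisson model.

\textbf{The family of alternatives.} Fix $p\in\Pis$. One of $d_a(u_p,p)$ and $d_a(l_p,p)$ is at least $d_a(u_p,l_p)/4$. In the first case define $v$ by $v^{1/a}=(1-s)p^{1/a}+su_p^{1/a}$, with the largest $s\le1$ for which $d_a(v,p)\le1$. In the second case let $v=(p+l_p)/2$. In both cases $v\in\cF$, every vector between $p$ and $v$ has mass in $[1/2,4]$, and
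\begin{equation}\label{vp}
d_a(v,p)\ge c\min\{1,d_a(u_p,l_p)\}.
\end{equation}
We treat the case $p\le v\le u_p$. The other case is identical after reversing the order on $\cS$ and on the real line.

Let $r=p^{1/a}$ and $\Delta=v^{1/a}-r$. If $\Delta(z)=0$, put $b(z)=r(z)$. Otherwise, let $e(z)$ be the integer power of two in $(\Delta(z)/4,\Delta(z)/2]$, and let $b(z)$ be the largest multiple of $e(z)$ not exceeding $v(z)^{1/a}$. Then $r+\Delta/2\le b\le r+\Delta$. For $A\subset\cS$ define $f_A$ by
\[
f_A(x)^{1/a}=\max\big(\{r(x)\}\cup\{b(z):z\in A\cap\dn x\}\big).
\]
Then $f_A\in\cF$ and $p\le f_A\le v$. Adding $z$ to $A$ replaces $f_A$ by $\max(f_A,b(z)^a)$ on $\up z$. Since $b(z)^a\le u_p(z)$, formula (\ref{lu}) gives
\begin{equation}\label{flip}
d_2(f_A,f_{A\cup\{z\}})\le1/n .
\end{equation}

Now fix $x$ with $\Delta(x)>0$, and let $D_x=\{z\preceq x:b(z)\ge b(x)\}$. This set contains $x$. We claim that
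\begin{equation}\label{sep}
\begin{aligned}
f_A(x)^{1/a}&\ge b(x)&&\text{if }A\cap D_x\ne\emptyset,\\
f_A(x)^{1/a}&\le b(x)-\Delta(x)/16&&\text{if }A\cap D_x=\emptyset .
\end{aligned}
\end{equation}
The first line is clear, and so is $r(x)\le b(x)-\Delta(x)/2$. Let $z\preceq x$ with $b(z)<b(x)$. If $b(z)\le r(x)+\Delta(x)/4$, then $b(z)\le b(x)-\Delta(x)/4$. Otherwise, $r(z)\le r(x)$ implies $\Delta(z)>\Delta(x)/4$. Then $b(z)$ and $b(x)$ are distinct multiples of $\min\{e(z),e(x)\}>\Delta(x)/16$. This proves (\ref{sep}).

\textbf{The prior.} Draw $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$, and include each vertex in $A$ independently with probability $2^{-j}$. For the given $x$, condition on the value of $j$ for which $1/4<2^{-j}|D_x|\le1/2$. This value has probability at least $c/\log N$.

The events $|A\cap D_x|=0$ and $|A\cap D_x|=1$ now have probability at least $1/8$ each. The law of $A$ on the second event is obtained from its law on the first by adding an independent uniform point $z\in D_x$. By (\ref{flip}), the Hellinger affinity of the Poisson laws for $f_A$ and $f_{A\cup\{z\}}$ is $\exp\{-4n\,d_2(f_A,f_{A\cup\{z\}})\}\ge e^{-4}$. So for each such pair the two error probabilities of any test sum to at least $e^{-8}/2$.

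For an arbitrary estimator $\hat f$, apply this to the test which compares $\hat f(x)^{1/a}$ with $b(x)-\Delta(x)/32$, and average over the pairs. By (\ref{sep}), under the full prior,
\[
\E\big|\hat f(x)^{1/a}-f_A(x)^{1/a}\big|^a\ge\frac{c\,\Delta(x)^a}{\log N}.
\]
The prior does not depend on $x$. We sum over $x$, use (\ref{vp}) and take the supremum over $p$. \eop

\noindent\textbf{Proof of Theorem~\ref{thm:linear}.}
For $p\in\Pis$ and $K\in\mathcal K$ we have $Kp\le p$, and the variance of $(K\hat p_n)(x)$ is at most $n^{-1}\sum_yK(x,y)^2p(y)$. Hence $\E_p\|K\hat p_n-p\|_1\le\Phi(K,p)$. The function $\Phi$ is continuous, convex in $K$ and concave in $p$. By the minimax theorem, it is enough to find for each $p$ a matrix $K$ with $\Phi(K,p)\le2w_1$.

If $l_p(x)=0$, let the row of $K$ with index $x$ be zero. Otherwise, put $\Delta=\sqrt{p(x)}-\sqrt{l_p(x)}$ and $D=\{y\preceq x:p(y)>l_p(x)\}$. The constraint defining $l_p(x)$ in (\ref{lu}) holds with equality, and each of its terms is at most $\Delta^2$. Therefore,
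\begin{equation}\label{Dsize}
|D|\ge1/(n\Delta^2).
\end{equation}
Let $K(x,\cdot)$ be uniform on $D$. The bias term in (\ref{Phi}) is at most $p(x)-l_p(x)$, and the square root is at most $\Delta\sqrt{p(x)}\le p(x)-l_p(x)$. Thus, $\Phi(K,p)\le2d_1(p,l_p)\le2w_1$.

Finally, replacing $K_n\hat p_n$ by an $\ell_1$-nearest point of $\Pis$ at most doubles the loss, and $R_1\le2$. So $R_1\le4\rho_1$. \eop

\noindent\textbf{Proof of Theorem~\ref{thm:gren}.}
The second statement follows from the first and Theorem \ref{thm:lower}. Since $d_2(\hat g_n,p)\le2$, we may assume that $\rho_2=w_2\le1/2$. Also, $w_2\ge1/n$, as is seen from (\ref{lu}) at a maximal vertex.

\textbf{Removing misspecification.} Fix $q\in\Pis$. Define $Y=\hat p_nq/p$ on $\{q\le2p\}$, with $0/0=0$, and $Y=q$ on $\{q>2p\}$. Then $\E Y=q$, $Y(\cS)\le3$ and
\[
\E\,d_2(\hat p_n,Y)\le\sum_{q\le2p}(\sqrt p-\sqrt q)^2+\sum_{q>2p}(p+q)\le C\,d_2(p,q).
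\]
Let $g=\Pi Y$. By Lemma \ref{lem:iso}(iii) and the triangle inequality for $d_2^{1/2}$, it remains to show that
\begin{equation}\label{goal}
\E\,d_2(g,q)\le CL^2w_2 .
\end{equation}

\textbf{Reduction to level sets.} For $t>0$ put
\[
q_t=\min(q,2t),\qquad Y_t=Y\min(1,2t/q),\qquad \nu_t=Y_t-q_t .
\]
For a fixed set $A$, the variable $\nu_t(A)$ is a centred average of $n$ i.i.d.\ variables with values in $[0,2]$ and mean at most $2t|A|$. From $e^y\le1+y+y^2$ for $|y|\le1$ we get $\E e^{s\nu_t(A)}\le\exp(4s^2t|A|/n)$ for $|s|\le n/2$. Hence, for a deterministic family $\mathcal A$ of sets, either sign, and $0<s\le n/2$,
\begin{equation}\label{max}
\E\max_{A\in\mathcal A}\Big\{\pm\nu_t(A)-\frac{4st|A|}n\Big\}\le\frac{\log|\mathcal A|}s .
\end{equation}

Let $V_t=\{g>t\}$, $U_t=\{q>t\}$ and
\[
E_t=\sum_{x\in V_t\triangle U_t}|q_t(x)-t| .
\]
If $g(x)\ge q(x)/2$, then $(\sqrt{g(x)}-\sqrt{q(x)})^2$ is at most the integral of $|q_t(x)-t|/t$ over $t$ between $g(x)$ and $q(x)$. If $g(x)<q(x)/2$, this integral is at least $q(x)/8$. Further, $E_t\le Nt$, and $E_t=0$ for $t>3$. Therefore,
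\begin{equation}\label{cake}
d_2(g,q)\le\frac8n+8\int_{1/(nN)}^3E_t\,\frac{dt}t .
\end{equation}
By Lemma \ref{lem:iso}(ii), $Y(V_t)-t|V_t|\ge Y(U_t)-t|U_t|$. Since $Y_t\le Y$, with equality outside $U_t$, it follows that
\begin{equation}\label{basic}
E_t\le\nu_t(V_t\setminus U_t)-\nu_t(U_t\setminus V_t).
\end{equation}

Fix $t\le3$ and let $J=\lceil\log_2(nN)\rceil$. We split each of $U_t$ and $\cS\setminus U_t$ into layers with indices $j=0,\dots,J$. The layer with index $j<J$ is given by $2^{-j-1}<|q_t-t|/t\le2^{-j}$, and the layer with index $J$ by $|q_t-t|/t\le2^{-J}$. Each layer $Q$ is the preimage of an interval under $q$. So it is convex, and $Q^+\subset\{q\ge t/2\}$.

For an upper set $V$ put $A=Q\cap(V\triangle U_t)$, and define
\[
X_Q=\max_{V:\,|V|\le3/t}\Big\{\pm\nu_t(A)-\frac12\sum_{x\in A}|q_t(x)-t|\Big\},
\]
with the minus sign if $Q\subset U_t$ and the plus sign otherwise. Since $|V_t|\le3/t$, inequality (\ref{basic}) implies
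\begin{equation}\label{layers}
E_t\le2\sum_QX_Q .
\end{equation}
For the layers with index $J$ we use $\E X_Q\le\sum_{x\in Q}\E|\nu_t(x)|\le2q(Q)$. A given vertex lies in these layers for a set of $t$ of $dt/t$-measure at most $4\cdot2^{-J}$. So they contribute at most $C/n$ to the expectation of (\ref{cake}).

\textbf{Searching for an upper set.} Fix a layer $Q$ with index $j<J$. For $0\le i\le J$ let $\ell_i=4^i/(nt)$, let $T_i$ be the largest size of an $\ell_i$-thin set $W\subset Q$ with $|W^+|\le5/t$, and put
\[
H_i=\sum_{i'=i}^JT_{i'}/\ell_{i'} .
\]
Given an upper set $V$ with $|V|\le3/t$, we keep a set $W$ of undecided vertices, starting from $W=Q$, and run stages $i=J,J-1,\dots,0$. At stage $i$, as long as $W$ is not $\ell_i$-thin, we take the first $x\in W$, in a fixed enumeration, for which both $W\cap\up x$ and $W\cap\dn x$ have more than $\ell_i$ elements. We ask whether $x\in V$. If so, we remove $W\cap\up x$ from $W$ and accept these vertices. If not, we remove $W\cap\dn x$ and reject them. Let $W_i$ be the undecided set at the end of stage $i$.

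Accepted vertices belong to $V$ and rejected vertices do not. The accepted set and its union with $W$ are always upper sets of $Q$. Hence, $W$ is convex and $W^+\subset V\cup Q^+$, so that $|W^+|\le5/t$. It follows that $|W_i|\le T_i$.

Stage $J$ asks no questions because $\ell_J\ge N$. Stage $i<J$ asks at most $|W_{i+1}|/\ell_i\le4T_{i+1}/\ell_{i+1}$ questions. The questions are determined by the previous answers. Therefore, as $V$ varies, the search up to the end of stage $i$ has at most $2^{4H_i}\le e^{3H_i}$ possible histories.

\textbf{Chaining.} The set $A$ equals $Q\cap V$ or $Q\setminus V$. So $A_i=A\setminus W_i$ is determined by the history up to the end of stage $i$. We decompose $A$ into the disjoint sets
\[
A_j,\qquad A_i\setminus A_{i+1}\subset W_{i+1}\quad(0\le i<j),\qquad A\setminus A_0\subset W_0 .
\]
First, the penalty in $X_Q$ is at least $2^{-j}t|A_j|/4$, and (\ref{max}) with $s=2^{-j}n/16$ gives
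\[
\E\max_V\big\{\pm\nu_t(A_j)-2^{-j}t|A_j|/4\big\}\le48\cdot2^jH_j/n .
\]
Second, for $i<j$ we use (\ref{max}) with $s=2^{-i}n/2$ and the bound $T_{i+1}\le\ell_{i+1}H_i$ to get
\[
\E\max_V\{\pm\nu_t(A_i\setminus A_{i+1})\}\le6\cdot2^iH_i/n+2\cdot2^{-i}tT_{i+1}\le14\cdot2^iH_i/n .
\]
Third, $Y_t\ge0$ implies $|\nu_t(A\setminus A_0)|\le Y_t(W_0)+q_t(W_0)\le\nu_t(W_0)+4tT_0$. By (\ref{max}) with $s=n/2$ and the bound $tT_0\le H_0/n$, the expected maximum of this term is at most $12H_0/n$. Adding the three bounds and changing the order of summation, we obtain
\begin{equation}\label{XQ}
\E X_Q\le\frac Cn\sum_{i=0}^j2^iH_i\le Ct\sum_{i=0}^J\frac{4^{-i}\,T_i}{\max(2^{-i},2^{-j})}.
\end{equation}

\textbf{Integration over levels.} Now $Q$ and $T_i$ vary with $t$, while $j$ and the sign are fixed. If $j\ge1$, then $|\log(q/t)|\le2\cdot2^{-j}$ on $Q$. By Lemma \ref{lem:thin}(ii) with $\delta=2^{-j}$ and $\eta=2^{-i}$, each term on the right of (\ref{XQ}) has $dt/t$-integral at most $Cw_2$. There are at most $CJ^2$ such terms.

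If $j=0$, then Lemma \ref{lem:thin}(i) gives $T_i\le C4^iw_2/t$. So each term has integral at most $CLw_2$ over the range in (\ref{cake}), and there are at most $CJ$ such terms. Since $J\le CL$ and $w_2\ge1/n$, the bounds (\ref{cake}) and (\ref{layers}) yield (\ref{goal}). \eop

\noindent\textbf{Proof of Corollary~\ref{cor:stack}.}
The loss $d_2$ is bounded by the Kullback--Leibler divergence. So the method of types (Theorem 11.2.1 in \cite{CoT}) gives
\[
\PP_p\{d_2(\hat p_n,p)>\tau_n\}\le(n+1)^Ne^{-n\tau_n}\le1/n .
\]
Assume that $d_2(\hat p_n,p)\le\tau_n$. By the triangle inequality, $\hat\beta_n=1$ implies $d_2(\hat g_n,p)\le9\tau_n$, while $\hat\beta_n=0$ implies $d_2(\hat g_n,p)>\tau_n$. In both cases $d_2(\hat\phi_n,p)\le\min\{9\tau_n,d_2(\hat g_n,p)\}$. It remains to apply Theorem \ref{thm:gren} and the bound $\min(\tau_n,\rho_2)\ge1/n$. \eop

\noindent\textbf{Proof of Theorem~\ref{thm:band}.}
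(i) We omit the indices of $k$ and $\sigma$. For $|y|\le1/2$ one has $e^{y-y^2}\le1+y$. We apply this with $y=k(Z_i)/\sigma$ for the lower limit, where $\sum_zk(z)p(z)\le p(x)$, and with $y=-k(Z_i)/\sigma$ for the upper limit, where $\sum_zk(z)p(z)\ge p(x)$. Markov's inequality gives
\[
\PP_p\big\{\pm(p(x)-b_x^\pm)>\sigma s/n\big\}\le e^{-\Lambda-s}\qquad(s\ge0).
\]
The coverage follows from the case $s=0$ and the union bound. Integration over $s$ shows that
\[
\E_p|I_x|\le\big\{\E_pb_x^+-p(x)+\sigma_x^+/n\big\}+\big\{p(x)-\E_pb_x^-+\sigma_x^-/n\big\}.
\]
The right-hand side is affine in $p$ and jointly convex in the parameters. By the minimax theorem, applied to the sum over $x$, it is enough to show that for each fixed $p$ its infimum is at most $(2\Lambda+7/2)\{u_p(x)-l_p(x)\}$.

For the upper limit let $u=u_p(x)$, $\Delta=\sqrt u-\sqrt{p(x)}$, $\eta=\Delta/\sqrt u\le1$ and $D=\{y\succeq x:p(y)<u\}$. As in (\ref{Dsize}), $|D|\ge1/(n\Delta^2)$. Take $k$ uniform on $D$ and $\sigma=2/(\eta|D|)$. Then the first bracket is at most
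\[
u-p(x)+\eta u/2+2(\Lambda+1)\Delta^2/\eta\le(2\Lambda+7/2)\{u-p(x)\},
\]
because $\Delta\sqrt u\le u-p(x)$. For the lower limit, if $l_p(x)>0$, we make the same choice with $D$ and $\Delta$ from (\ref{Dsize}) and $\eta=\Delta/\sqrt{p(x)}$. If $l_p(x)=0$, we take $k=0$ and let $\sigma\to0$. In both cases the infimum of the second bracket is at most $(2\Lambda+7/2)\{p(x)-l_p(x)\}$.

(ii) Let $\lambda$ be the maximal expected total length of the band. If $p,p'\in\Pis$ and $d_2(p,p')\le1/(16n)$, then the band covers both vectors with $\PP_p$-probability at least $1-2\alpha-1/4\ge1/4$. So $\E_p|I_x|\ge|p'(x)-p(x)|/4$. By (\ref{pair}), $\lambda\ge c/\sqrt n$.

Fix $p$ and $x$. Take $f\in\cF$ with $d_2(f,p)\le1/n$ and $|f(x)-p(x)|\ge\{u_p(x)-l_p(x)\}/2$. Its mass $\mu$ satisfies $|\mu-1|\le3/\sqrt n$. By convexity, $(63p+f)/64$ is within $1/(64n)$ of $p$ in $d_2$, and normalisation at most doubles the distance $d_2^{1/2}$ to $p$. Hence $p'=(63p+f)/(63+\mu)$ satisfies $d_2(p,p')\le1/(16n)$, and
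\[
\E_p|I_x|\ge\frac{|f(x)-\mu p(x)|}{4(63+\mu)}\ge c\Big\{\frac{u_p(x)-l_p(x)}2-\frac{3p(x)}{\sqrt n}\Big\}.
\]
Summing over $x$ and maximising over $p$, we get $w_1\le C\lambda+6/\sqrt n\le C\lambda$. \eop

\noindent\textbf{Proof of Proposition~\ref{prop:profile}.}
If $p$ is uniform on an upper set $U$ and $|U\cap\dn x|\le|U|/n$, then $l_p(x)=0$. Together with $d_2\le d_1$, this gives the first claim.

Let $m=n/\kappa$ and $\eta_0=m^{-\gamma/(1+2\gamma)}$. We may assume that $\eta_0\le1/2$. Fix $p\in\Pis$, $t>0$ and $\eta\in[\eta_0,1/2]$, and put $\ell=1/(nt\eta^2)$ and $r_t=|\sqrt{p/t}-1|$. We claim that
\begin{equation}\label{count}
\big|\{x:\ l_p(x)\le t\le u_p(x),\ r_t(x)\ge\eta\}\big|\le C_\gamma t^{-1}(m\eta^2)^{-\gamma}.
\end{equation}
First, the points of this set with $p>t$ lie in the upper set $U=\{p\ge(1+\eta)^2t\}$, and by (\ref{lu}) they satisfy $|U\cap\dn x|\le\ell$. Their number is at most $|U|^{1-\gamma}(\kappa\ell)^\gamma$, where $|U|\le1/t$.

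Second, the points with $p<t$ form the convex set $W=\{u_p\ge t,\ p\le(1-\eta)^2t\}$. On $W^+$ we have $p>t/4$, so $|W^+|\le4/t$. By (\ref{lu}), $|W\cap\up x|\le\ell$ for all $x\in W$. Hence at least half of the points of $W$ satisfy $|W\cap\dn x|\le2\ell$. By convexity, $\up W\cap\dn x=W\cap\dn x$ for $x\in W$. The assumption, applied to $\up W$, gives $|W|\le2(|W|+4/t)^{1-\gamma}(2\kappa\ell)^\gamma$. Since $t\kappa\ell=1/(m\eta^2)\le1$, the bound (\ref{count}) follows.

As in (\ref{cake}),
\[
d_a(u_p,l_p)\le C\sum_x\int_{l_p(x)}^{u_p(x)}\min\{1,r_t(x)\}^{a-1}dt ,
\]
where $u_p\le4$. The levels $t<1/(nN)$ contribute at most $C/n$, and the pairs $(x,t)$ with $r_t(x)<\eta_0$ contribute at most $C\eta_0^a$. For $a=1$ the rest is at most $C_\gamma L(m\eta_0^2)^{-\gamma}=C_\gamma L\eta_0$, by (\ref{count}). For $a=2$ it is at most $C_\gamma L\sum_\eta\eta(m\eta^2)^{-\gamma}$, where the sum is over $\eta=2^i\eta_0\le1/2$, $i\ge0$. There are at most $CL$ terms, and each is at most $m^{-\gamma}+\eta_0^2$. \eop

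\noindent\textbf{Proof of Proposition~\ref{prop:log}.}
There are $3$-regular graphs with arbitrarily large number $M$ of vertices in which at least $c|A|$ edges leave every set $A$ of at most $M/2$ vertices, cf.\ \cite{HLW}. Applying this to the level sets of a function $f$ above and below its median, we get
\begin{equation}\label{cheeger}
\sum_v|f(v)-\bar f|\le C\sum_{v\sim v'}|f(v)-f(v')|,
\end{equation}
where $\bar f$ is the mean of $f$.

Let $k=\lfloor(\log_4M)/4\rfloor$. Take the vertices $(v,j)$, $1\le j\le k$, with edges $(v,j)\to(v',j+1)$ whenever $v'=v$ or $v'\sim v$. Put a chain of $kM$ further vertices above all of them. Then $N=2kM$. Let $n=\lceil\sqrt M\rceil$.

For $x=(v,j)$ we have $|\dn x|\le4^k\le M^{1/4}\le N/n$. So $\rho_a\ge B(n)\ge1/2$. Next, if $\dn x$ contains no observation, then $\hat p_n$ is bounded by the isotonic vector $1-1_{\dn x}$, and $\hat g_n(x)=0$ by Lemma \ref{lem:iso}(i). Under the uniform distribution this has probability at least $1-nM^{1/4}/N\to1$. Hence $\E_p\,d_a(\hat g_n,p)\ge1/3$ for large $M$.

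Finally, let $p\in\Pis$, and let $p(v,k+1)$ denote its value at the bottom of the chain, which is at most $1/(kM)$. For $v\sim v'$,
\[
|p(v,j)-p(v',j)|\le\{p(v,j+1)-p(v,j)\}+\{p(v',j+1)-p(v',j)\}.
\]
The sum over $j$ and over the edges is at most $3/k$. Let $\bar p$ be obtained from $p$ by averaging over $v$ for each $j$. By (\ref{cheeger}), $\|p-\bar p\|_1\le C/k$.

Replacing $v$ in each observation $(v,j)$ by an independent uniform vertex, we obtain a sample from $\bar p$. This p.m.f.\ is isotonic for a fixed total order which lists the levels $j=1,\dots,k$ and then the chain. By Theorem \ref{thm:linear} and Proposition \ref{prop:profile} with $\kappa=\gamma=1$, it can be estimated with $\ell_1$ risk $CLn^{-1/3}$. Therefore, $R_2\le R_1\le C/k+CLn^{-1/3}\le C/\log N$. \eop

\end{document}
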